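# MATCHING NUMBERS AND THE LARGEST MUTUAL INFORMATION OF BINARY OBSERVATIONS IN BAYESIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

Let $Y_1,\dots,Y_k$ be binary observed nodes of a Bayesian network whose hidden nodes have arbitrary finite ranges. Let $d\ge 2$ be the largest number of observed nodes with a common ancestor, and let $\nu$ be the largest number of disjoint such $d$-sets. We prove that the maximum of $I_c=\sum_j H(Y_j)/c-H(Y_1,\dots,Y_k)$ equals $(d/c-1)\,\nu\log 2$ for $d-1\le c\le d$, with one restriction: if $d=3$ or $d=4$ and two of the $d$-sets share $d-1$ nodes, we require $c\ge 9/4$ or $c\ge 49/16$, respectively. For $d=2$, the bound on $I_1$ holds even for the Rényi divergence of order two and for bipartite quantum sources. In general, these bounds cannot be derived from linear entropy inequalities. They give a common cause principle that counts ancestors, and they show that maximizing $I_c$ is NP-hard for every fixed positive integer $c$. We also disprove the general formula for the maximum published by Moritz, Reichardt and Ay.

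*Keywords:* Bayesian networks, common ancestors, multi-information, matchings, quantum networks, causal inference

*Classification:* 94A17, 62H22, 05C70

## 1. INTRODUCTION

In the graphical theory of causality [12], dependence between observations has to be explained by their common ancestors. Ay [1] and Steudel and Ay [14] made this quantitative. If

$$I_c(Y_1,\dots,Y_k)=\frac1c\sum_{j=1}^k H(Y_j)-H(Y_1,\dots,Y_k)$$

is positive, then more than $c$ of the observations have a common ancestor.

Moritz, Reichardt and Ay [11] asked what the *size* of $I_c$ reveals. How large can it be for binary variables in a given causal graph? They proposed a formula, but we show in Section 3 that it is false. We also show that linear entropy inequalities, on which their argument rests, do not determine the maximum even for three bits with pairwise common causes.

We determine the maximum in the range of $c$ just below the point where it vanishes. Suppose that the largest sets of observations with a common ancestor have $d\ge2$ elements, and that a largest pairwise disjoint collection of them has $\nu$ members. Our main result is

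$$\max I_c=\Big(\frac dc-1\Big)\,\nu\log 2\qquad(d-1\le c\le d).\tag{1}$$

It holds for every graph with $d\ne3,4$. For $d=3$ and $d=4$ we prove it when $c\ge9/4$ and $c\ge49/16$, respectively, and on the whole interval when no two of the $d$-sets share $d-1$ elements. The lower endpoint $d-1$ is optimal.

For example, if no three of $k$ bits have a common ancestor, their multi-information $I_1$ is at most $\lfloor k/2\rfloor\log2$. This is an information theoretic counterpart of Edmonds' odd set inequalities for matchings [4]. For large $d$, formula (1) can improve on linear entropy inequalities by an unbounded factor.

There are two proofs. For $d=2$ we use a recursion for tensor networks that either deletes an edge or removes both of its ends. It also applies to quantum sources. For $d\ge3$ we show that, at a suitably chosen maximizer, the sources that remain random always include one that can be removed like a leaf of a tree.

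Section 2 fixes notation and Section 3 discusses earlier bounds. Section 4 contains the theorems and their proofs. Section 5 applies them to causal inference.

## 2. DESCRIBING PARTIALLY OBSERVED SYSTEMS

**Random variables.** All random variables have finite ranges, logarithms are natural, and $[k]=\{1,\dots,k\}$. For real random variables we write $\langle f,g\rangle=E[fg]$ and $\|f\|^2=E[f^2]$. The standardization of a $\{0,1\}$-valued variable $B$ is $\hat B=(B-EB)/\sqrt{\operatorname{Var}B}$. We put $\hat B=0$ if $B$ is constant.

**Mutual information.** For $Y=(Y_1,\dots,Y_k)$ and real $c>0$ it is convenient to use

$$J_c=c\,I_c=\sum_j H(Y_j)-c\,H(Y).$$

This expression is affine in $c$, so

$$J_c=(d-c)\,J_{d-1}+(c-d+1)\,J_d.\tag{2}$$

**Bayesian networks.** Let $G$ be a directed acyclic graph with nodes $X_1,\dots,X_n$. A distribution factorizes according to $G$ if $p(x)=\prod_i p(x_i\mid x_{\mathrm{pa}(i)})$. Distinct nodes $Y_1,\dots,Y_k$ are observed. They take values in $\{0,1\}$, while the ranges of the hidden nodes are unrestricted. Every node counts as its own descendant. We put

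$$A_i=\{j\in[k]: Y_j\text{ is a descendant of }X_i\}$$

and call $d=\max_i|A_i|$ the *order* of the network.

**Source models.** A *source model* consists of a family $\mathcal E$ of distinct nonempty subsets of $[k]$, independent variables $U_e$ for $e\in\mathcal E$, and binary outputs $Y_j$, where $Y_j$ is a function of $(U_e)_{e\ni j}$. It is itself a Bayesian network.

Conversely, the observations of any Bayesian network have a source model on the family of nonempty sets $A_i$. Let $N_i$ be a table containing an independent sample of $X_i$ for each configuration of its parents. Every node is a function of the tables of its ancestors, so we can take $U_e=(N_i:A_i=e)$.

**Quantum models.** In a *quantum model* on a simple graph $\Gamma$ with vertex set $[k]$, every edge independently sends the two parts of a finite-dimensional quantum state to its two ends. Vertex $j$ obtains $Y_j$ by a two-outcome measurement on all the systems it receives [13].

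## 3. EARLIER BOUNDS FOR COMMON ANCESTORS

**The extended common cause principle.** We use the following form of [14, Theorem 10 of the arXiv version].

**Theorem 3.1. (Steudel and Ay)** In a network of order at most $c$ we have $I_c\le0$.

Thus the maximum of $I_c$ is zero for $c\ge d$.

**The formula of Moritz, Reichardt and Ay.** In [11] the roots are listed so that the numbers of observed descendants they newly cover are nonincreasing. Let $r$ be the number of roots that cover at least $c$ new nodes, and let $a$ be the number of nodes these roots cover. Theorem 4.3 of [11] asserts that $\max I_c=(a/c-r)\log2$ for binary networks and positive integers $c$.

Here is a counterexample. Take eight independent hidden bits $X_i$ with $P(X_i=1)=2^{-1/2}$, and observe the 28 products $X_iX_l$ with $i<l$. Every product is a fair bit, and $H(X_i)<0.873\log2$. Hence

$$I_1>(28-8\cdot0.873)\log2>21\log2.$$

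In every ordering the roots newly cover $7,6,\dots,1,0$ nodes. So $a=28$ and $r=7$, and the formula gives $21\log2$.

The lower bound in [11], obtained by copying fair coins, is correct, and we use that construction. At $c=d-1$, the value (1) agrees with their formula if the list of roots begins with a maximum matching.

**Linear entropy inequalities.** Many further inequalities for hidden common causes are known [2, 6]. The following scaling argument limits what they can say about our problem.

Consider a source model whose sets all have size $d$. Choose rational weights $x_e\ge0$ with $\sum_{e\ni j}x_e\le1$ for all $j$, that is, a *fractional matching*. Let $N$ be a common denominator. Give source $e$ a string of $Nx_e$ fair bits, and let every observed node output all the bits it receives. These outputs need not be binary, but every variable has at most $2^N$ values.

Now divide all entropies by $N$. The resulting vector satisfies $H(X_i)\le\log2$ for every node. It also satisfies every homogeneous linear entropy inequality valid for this network over all finite alphabets. Its value of $I_c$ is

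$$\Big(\frac dc-1\Big)\sum_e x_e\,\log2.\tag{3}$$

These constraints therefore cannot prove (1) when a fractional matching is larger than every ordinary matching.

**Nonlinear constraints.** The closest tools of another kind are Finner's inequality [5], its version for bipartite quantum sources [13], and the covariance decomposition of Kela et al. [10]. For three bits with pairwise sources, the uniform distribution on $\{100,010,001\}$ passes the covariance test and satisfies Finner's bound $p(y)^2\le\prod_jp_j(y_j)$. Yet it has $I_1=\log(9/4)$, which violates (1). This particular distribution is known to be excluded by inflation [15]. We are not aware of a derivation of (1) by that method.

## 4. A MATCHING BOUND ON THE MUTUAL INFORMATION $I_c$

The triangle, with a source for each pair of three bits, illustrates the difficulty. The value $I_1=\log2$ is reached when two outputs copy one fair coin. It is also reached when $Y_3=Y_1\oplus Y_2$ for independent fair bits, and when $Y_3=Y_1Y_2$ for independent bits with mean $2^{-1/2}$. An upper bound has to be exact in all three cases. Moreover, the last mechanism is the one that produced the counterexample in Section 3.

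**Definition 4.1. (Matching number and thin families)** Fix $d\ge2$ and a family of sets of size at most $d$.

- Its *matching number* $\nu$ is the largest number of pairwise disjoint members of size exactly $d$.
- It is *thin* if any two distinct members of size $d$ share at most $d-2$ elements.

For a network of order $d$, these terms refer to the family of sets $A_i$. We also put

$$c_3=\frac94,\qquad c_4=\frac{49}{16},\qquad c_d=d-1\quad\text{for }d\ne3,4.$$

**Ancestors of two observations.** Let $\Gamma$ be a simple graph on $[k]$. Attach to each edge $e$ a finite-dimensional real inner product space $K_e$ with a unit vector $\mathbf 1_e$. Put $K_j=\bigotimes_{e\ni j}K_e$ and $\mathbf 1_j=\bigotimes_{e\ni j}\mathbf 1_e$, where an empty tensor product is $\mathbb R$. *Contraction along the edges* is the multilinear form $L$ on $K_1\times\dots\times K_k$ determined by

$$L\Big(\bigotimes_{e\ni1}x_{1,e},\ \dots,\ \bigotimes_{e\ni k}x_{k,e}\Big)=\prod_{e=\{u,v\}}\langle x_{u,e},x_{v,e}\rangle .$$

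**Lemma 4.2.** Let $W\subseteq[k]$, and let $\nu(W)$ be the matching number of the subgraph induced on $W$. Suppose that $f_j\in K_j$ has norm at most one for every $j$, and that $f_j\perp\mathbf 1_j$ for $j\in W$. For $S\subseteq W$, let $L_S$ be the value of $L$ with argument $\mathbf 1_j$ for $j\in W\setminus S$ and argument $f_j$ for all other $j$. Then

$$Z:=\sum_{S\subseteq W}L_S^2\le2^{\nu(W)}.$$

*Proof.* Let $\Pi_e$ be the orthogonal projection of $K_e$ onto $\mathbb R\mathbf 1_e$. For $j\in e$ we let it act on the corresponding factor of $K_j$. Call an edge $e=\{u,v\}\subseteq W$ *idle* if $\Pi_ef_u=f_u$ and $\Pi_ef_v=f_v$. We use induction on $|W|$ and, for fixed $W$, on the number of edges inside $W$ that are not idle.

Suppose first that all edges inside $W$ are idle. This includes the case $W=\varnothing$. Each such edge contributes the factor $\langle\mathbf 1_e,\mathbf 1_e\rangle=1$ and can be removed. Contract the tensors $f_j$, $j\notin W$, along the edges with both ends outside $W$. The result is a tensor $g$ on the edges between $W$ and its complement. Contracting two tensors is a matrix multiplication, and the Frobenius norm is submultiplicative. Adding one vertex at a time therefore shows that $\|g\|\le1$. Now $L_S=\langle g,w_S\rangle$, where

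$$w_S=\bigotimes_{j\in S}f_j\otimes\bigotimes_{j\in W\setminus S}\mathbf 1_j.$$

The $w_S$ are pairwise orthogonal and have norm at most one. Bessel's inequality gives $Z\le1$.

Otherwise choose an edge $e=\{u,v\}\subseteq W$ that is not idle, and put $W'=W\setminus\{u,v\}$. For $x\in K_u$ and $y\in K_v$, let $T(x,y)$ be the vector $(L_S)_{S\subseteq W'}$ formed for the set $W'$, with $x,y$ in place of $f_u,f_v$. The map $T$ is bilinear, and

$$Z=\|T(\mathbf 1_u,\mathbf 1_v)\|^2+\|T(f_u,\mathbf 1_v)\|^2+\|T(\mathbf 1_u,f_v)\|^2+\|T(f_u,f_v)\|^2.$$

Every matching in $W'$ can be extended by $e$, so $\nu(W')\le\nu(W)-1$. The induction on $|W|$ gives

$$\|T(x,y)\|\le m\|x\|\|y\|,\qquad\text{where }m^2=2^{\nu(W)-1}.\tag{4}$$

Put $\alpha=\|\Pi_ef_u\|$ and $\beta=\|\Pi_ef_v\|$. By symmetry we may assume $\alpha\ge\beta$. Write

$$f_u=\alpha a+a',\qquad f_v=\beta b+b',$$

where $\alpha a=\Pi_ef_u$ and $\beta b=\Pi_ef_v$. We take $a=0$ if $\alpha=0$, and $b=0$ if $\beta=0$. Then $\|a'\|^2\le1-\alpha^2$ and $\|b'\|^2\le1-\beta^2$.

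Since $T(\Pi_ex,y)=T(x,\Pi_ey)$, the map $T$ vanishes when one argument lies in the range of $\Pi_e$ and the other in its kernel. Consequently

$$T(f_u,\mathbf 1_v)=\alpha T(a,\mathbf 1_v),\qquad T(\mathbf 1_u,f_v)=\beta T(\mathbf 1_u,b),$$

$$T(f_u,f_v)=\alpha\beta\,T(a,b)+T(a',b').$$

By (4) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|T(f_u,f_v)\|^2&\le\Big(\beta\cdot\alpha\|T(a,b)\|+\sqrt{1-\beta^2}\cdot\sqrt{1-\alpha^2}\;m\Big)^2\\&\le\alpha^2\|T(a,b)\|^2+(1-\alpha^2)m^2.\end{aligned}$$

Let $Z'$ be the sum $Z$ with $a,b$ in place of $f_u,f_v$. Using $\beta\le\alpha$ and then (4), we obtain

$$Z\le\alpha^2Z'+(1-\alpha^2)\big(\|T(\mathbf 1_u,\mathbf 1_v)\|^2+m^2\big)\le\alpha^2Z'+(1-\alpha^2)\,2^{\nu(W)}.$$

The vectors $a,b$ have norm at most one and are orthogonal to $\mathbf 1_u,\mathbf 1_v$, respectively. For them the edge $e$ is idle. Edges that were idle remain so, because the projections commute. The second induction gives $Z'\le2^{\nu(W)}$, which proves the lemma. □

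**Theorem 4.3.** Let $\Gamma$ be a simple graph on $[k]$ with matching number $\nu$. Let the bits $Y_1,\dots,Y_k$ come either from a quantum model on $\Gamma$, or from a source model whose sets are singletons and edges of $\Gamma$. If $p$ is their distribution and $p_j$ are its marginals, then

$$I_1\le\log\sum_{y:\,p(y)>0}\frac{p(y)^2}{p_1(y_1)\cdots p_k(y_k)}\le\nu\log2.\tag{5}$$

*Proof.* The first inequality is Jensen's. For $S\subseteq[k]$ put $\rho_S=E\prod_{j\in S}\hat Y_j$. The nonzero products $\prod_{j\in S}\hat Y_j$ form an orthonormal basis with respect to $q=\prod_jp_j$, and the coefficients of $p/q$ in this basis are the $\rho_S$. So the sum in (5) equals $\sum_S\rho_S^2$. It remains to represent $\rho_S$ as $L_S$ in Lemma 4.2 with $W=[k]$.

*Source models.* Put a constant source on any edge that has none. Let $K_e$ be the space of real functions of $U_e$, with $\mathbf 1_e$ the constant one. Let $f_j\in K_j$ be the conditional expectation of $\hat Y_j$ given the sources on the edges. It is centered and has norm at most one. The outputs are conditionally independent given these sources, so $\rho_S=E\prod_{j\in S}f_j=L_S$.

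*Quantum models.* We use Schmidt decompositions, as in the quantum Finner inequality [13]. Purify each source, give the purifying system to one of its ends, and compress the measurements to the supports of the reduced states. Edge $e$ then carries a state $\psi_e=\sum_i\sqrt{\lambda_i}\,|ii\rangle$ with all $\lambda_i>0$. Put $\sigma_e=\operatorname{diag}(\lambda_i)$. Let $K_e$ be the real space of Hermitian matrices with

$$\langle A,B\rangle=\operatorname{tr}(\sigma_e^{1/2}A\,\sigma_e^{1/2}B),$$

and let $\mathbf 1_e$ be the identity matrix. Transposition is an isometry of $K_e$ fixing $\mathbf 1_e$, and

$$\langle\psi_e|A\otimes B|\psi_e\rangle=\langle A,B^{\mathsf T}\rangle.\tag{6}$$

Let $M_j$ be the measurement operator for $Y_j=1$, and put $m_j=P(Y_j=1)$. Define $F_j=(M_j-m_j\mathbf 1_j)/\sqrt{m_j(1-m_j)}\in K_j$, with $F_j=0$ if $Y_j$ is constant. Write $\sigma=\bigotimes_{e\ni j}\sigma_e=\operatorname{diag}(\mu_i)$. Then $\langle F_j,\mathbf 1_j\rangle=\operatorname{tr}(\sigma F_j)=0$. Since $M_j^2\le M_j$,

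$$\|F_j\|^2=\sum_{i,l}\sqrt{\mu_i\mu_l}\,|(F_j)_{il}|^2\le\sum_{i,l}\frac{\mu_i+\mu_l}2|(F_j)_{il}|^2=\operatorname{tr}(\sigma F_j^2)\le1.$$

Obtain $f_j$ from $F_j$ by transposing the factors of the edges $\{i,j\}$ with $i<j$. This preserves the norm and the orthogonality to $\mathbf 1_j$. By (6) and multilinearity, $\rho_S=L_S$. □

For the classical or quantum triangle, the second inequality in (5) reads

$$\rho_{12}^2+\rho_{13}^2+\rho_{23}^2+\rho_{123}^2\le1.$$

**Ancestors of three or more observations.** We first simplify the sources by a second order perturbation. This idea was used by Gohari and Anantharam [9] to bound the alphabets of auxiliary variables.

Fix $d\ge3$ and $c\ge d-1$. Call a source model *$c$-reduced* if every $e\in\mathcal E$ has size $d$, every $U_e$ is a nonconstant bit, and

$$\sum_{j\in e}a_{je}^2>c\,\big\|E[\theta_e\mid Y]\big\|^2\quad\text{for all }e\in\mathcal E,\tag{7}$$

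where $\theta_e=\hat U_e$ and $a_{je}=\langle\hat Y_j,\theta_e\rangle$. The empty family is allowed. Each term on the left of (7) is at most $\|E[\theta_e\mid Y]\|^2$, so all $d$ terms must be nonzero.

**Lemma 4.4.** Let a source model have sets of size at most $d$, and let $\varepsilon>0$. There is a $c$-reduced model on a subfamily whose value of $J_c$ is at least the original value minus $\varepsilon$.

*Proof.* We may assume $\mathcal E\ne\varnothing$. Keep the output functions fixed and choose source distributions $p_e$ that maximize

$$J_c+\frac{\varepsilon}{|\mathcal E|}\sum_{e\in\mathcal E}\sum_xp_e(x)^2.$$

A maximizer exists by compactness. The added term lies in $[0,\varepsilon]$, so $J_c$ decreases by at most $\varepsilon$. Absorb all constant sources into the output functions.

Consider a remaining source $U_e$ and any centered function $\theta$ of it with $\|\theta\|>0$. For small $|t|$, replace $p_e$ by $p_e(1+t\theta)$. If $V$ is a function of the sources, then $P(V=v)$ is multiplied by $1+tE[\theta\mid V=v]$. Therefore

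$$\frac{\partial^2}{\partial t^2}H(V)\Big|_{t=0}=-\big\|E[\theta\mid V]\big\|^2.$$

For the binary variable $V=Y_j$ this equals $-\langle\hat Y_j,\theta\rangle^2$, which is zero unless $j\in e$. The added term has strictly positive second derivative, so $J_c$ has strictly negative second derivative. That is,

$$\sum_{j\in e}\langle\hat Y_j,\theta\rangle^2>c\,\big\|E[\theta\mid Y]\big\|^2.$$

Each summand is at most $\|E[\theta\mid Y]\|^2$, so more than $c\ge d-1$ summands are nonzero. Hence $|e|=d$, and $\langle\hat Y_j,\theta\rangle\ne0$ for every $j\in e$.

This holds for every nonzero centered $\theta$. The centered functions of $U_e$ thus admit an injective linear functional, and so form a space of dimension one. It follows that $U_e$ takes exactly two values. Choosing $\theta=\theta_e$ gives (7). □

Call $j\in[k]$ *shared* if it belongs to at least two members of $\mathcal E$.

**Lemma 4.5.** In a $(d-1)$-reduced model on a nonempty thin family, some member contains at most one shared element.

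*Proof.* Suppose that every member contains at least two shared elements. The $\theta_e$ are orthonormal, so $\sum_{e\ni j}a_{je}^2\le1$ for each $j$. Summing over shared elements gives

$$\sum_{e\in\mathcal E}D_e\le0,\qquad\text{where }D_e=\sum_{j\in e,\ j\text{ shared}}\Big(a_{je}^2-\frac12\Big).\tag{8}$$

We obtain a contradiction by proving $D_e>0$ for each $e$. Fix $e$ and write $a_j=a_{je}$.

*Case 1: some element of $e$ is not shared.* Its output is a nonconstant function of the bit $U_e$ alone. So $Y$ determines $U_e$, and $\|E[\theta_e\mid Y]\|=1$. Now (7) says that $\sum_{j\in e}(1-a_j^2)<1$. These summands are nonnegative and there are at least two shared elements. Hence

$$D_e\ge1-\sum_{j\in e}(1-a_j^2)>0.$$

*Case 2: all elements of $e$ are shared.* Put $s=\sum_{j\in e}a_j^2>0$ and $h=\sum_{j\in e}a_j\hat Y_j$. Since $h$ is a function of $Y$, we have $s=\langle h,\theta_e\rangle=\langle h,E[\theta_e\mid Y]\rangle$. The Cauchy–Schwarz inequality and (7) give

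$$\|h\|^2>(d-1)s.\tag{9}$$

For an upper bound we decompose the variance of $h$, in the spirit of [10]. The products $\theta_{\mathcal T}=\prod_{e'\in\mathcal T}\theta_{e'}$, for $\mathcal T\subseteq\mathcal E$, form an orthonormal basis of the functions of the sources. The coefficients of $h$ at $\varnothing$ and $\{e\}$ are $0$ and $s$.

Any other $\mathcal T$ contains some $e'\ne e$, and $\langle\hat Y_j,\theta_{\mathcal T}\rangle=0$ unless $j\in e'$. By thinness at most $d-2$ elements of $e$ contribute, so

$$\langle h,\theta_{\mathcal T}\rangle^2\le(d-2)\sum_{j\in e}a_j^2\langle\hat Y_j,\theta_{\mathcal T}\rangle^2.$$

Summing over $\mathcal T$ and using $\sum_{j\in e}a_j^4\ge s^2/d$, we find

$$\|h\|^2\le s^2+(d-2)\sum_{j\in e}a_j^2(1-a_j^2)\le(d-2)s+\frac{2s^2}d.$$

Together with (9), this gives $s>d/2$. Thus $D_e=s-d/2>0$. □

**Lemma 4.6.** If $c\ge c_d$, the family of every $c$-reduced model is thin.

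*Proof.* Suppose that $|e\cap e'|=d-1$. Let $\eta,\eta'$ be the unit vectors in the directions of $E[\theta_e\mid Y]$ and $E[\theta_{e'}\mid Y]$, and put $\kappa=|\langle\eta,\eta'\rangle|$. Adding (7) for $e$ and $e'$, after normalization, gives

$$2c<\sum_{j\in e}\langle\hat Y_j,\eta\rangle^2+\sum_{j\in e'}\langle\hat Y_j,\eta'\rangle^2.$$

Each $j\in e\cap e'$ contributes at most $1+\kappa$, the largest eigenvalue of the Gram matrix of $\eta,\eta'$. For the element $j$ of $e\setminus e'$, the output $Y_j$ is independent of $\theta_{e'}$. So $\hat Y_j\perp\eta'$, and its contribution is at most $1-\kappa^2$. The same holds for $e'\setminus e$. Therefore

$$2c<(d-1)(1+\kappa)+2(1-\kappa^2).$$

The maximum of the right side over $0\le\kappa\le1$ is $9/2$ for $d=3$, is $49/8$ for $d=4$, and is $2(d-1)$ for $d\ge5$. In each case it equals $2c_d$, a contradiction. □

We can now prove (1).

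**Theorem 4.7.** Let $G$, with its observed nodes, have order $d\ge2$ and matching number $\nu$. Assume either that $c_d\le c\le d$, or that $d-1\le c\le d$ and the network is thin.

(i) Every distribution that factorizes according to $G$, with binary observed nodes and arbitrary finite hidden ranges, satisfies

$$I_c(Y_1,\dots,Y_k)\le\Big(\frac dc-1\Big)\,\nu\log2.$$

(ii) Equality is attained by a network of binary variables in which $\nu$ nodes are independent fair coins and all other nodes are deterministic functions of their parents.

*Proof.* We begin with (ii). Choose $\nu$ nodes $X_i$ whose sets $A_i$ are disjoint and of size $d$. Let $R_i$ consist of the nodes on directed paths from $X_i$ to observed nodes. These sets are disjoint, because a node in $R_i\cap R_l$ would have an observed descendant indexed by $A_i\cap A_l$.

Let each chosen $X_i$ toss a fair coin. Let every other node of $R_i$ copy a parent in $R_i$, and make all remaining nodes constant. Then $\sum_jH(Y_j)=d\nu\log2$ and $H(Y)=\nu\log2$, as required.

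For (i), pass to a source model. For $d=2$, Theorem 4.3 gives $J_1\le\nu\log2$ and Theorem 3.1 gives $J_2\le0$. The claim follows from (2).

Let $d\ge3$. We first show that every source model on a thin family of sets of size at most $d$, with matching number at most $\nu$, satisfies

$$J_{d-1}\le\nu\log2.\tag{10}$$

We use induction on $k$, the case $k=0$ being trivial. By Lemma 4.4 it suffices to treat $(d-1)$-reduced models. If the family is empty, then $J_{d-1}=0$.

Otherwise take $e$ from Lemma 4.5. Let $u$ be its shared element, or any of its elements if none is shared. Every member that avoids $u$ is disjoint from $e$. Deleting the output $Y_u$ therefore leaves a source model on a thin family with matching number at most $\nu-1$. Let $Y'$ denote its outputs. Since $H(Y)\ge H(Y')$, the induction hypothesis gives

$$J_{d-1}(Y)\le H(Y_u)+J_{d-1}(Y')\le\log2+(\nu-1)\log2.$$

This proves (10). By (2) and Theorem 3.1, thin models satisfy $J_c\le(d-c)\nu\log2$ for all $d-1\le c\le d$.

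Finally, let the family be arbitrary and $c_d\le c\le d$. Lemma 4.4 produces a $c$-reduced model on a subfamily, with an arbitrarily small loss in $J_c$. That subfamily is thin by Lemma 4.6, so the bound just proved applies. □

**Remark 4.8.** The formula cannot be extended to any $0<c<d-1$. Take two sources whose $d$-sets share exactly one element, so that $\nu=1$. Let both be fair coins, and let every output copy one of its sources. Then

$$J_c=(2d-1-2c)\log2>(d-c)\log2.$$

## 5. COUNTING ANCESTORS AND DISCRIMINATING NETWORKS

Theorem 3.1 infers one common ancestor from the sign of $I_c$. Theorem 4.7 allows us to count ancestors from its size.

**Corollary 5.1.** Let $d\ge2$ and $m\ge0$ be integers, and let $c=c_d$. Suppose that the bits $Y_1,\dots,Y_k$ satisfy

$$I_c>m\Big(\frac dc-1\Big)\log2.$$

Then in every Bayesian network containing them, either $d+1$ of them have a common ancestor, or there are $m+1$ disjoint groups of $d$ of them, each with a common ancestor. The threshold is optimal whenever $md\le k$.

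*Proof.* Theorem 3.1 excludes order less than $d$. If the order is $d$, Theorem 4.7 gives $\nu>m$. For optimality, copy $m$ independent fair coins $d$ times each. □

For $m=0$ and $d\ne3,4$ this is the principle of Steudel and Ay for bits. For $m=\lfloor k/d\rfloor$ only the first alternative is possible. In particular, $I_1>\lfloor k/2\rfloor\log2$ forces a common ancestor of three observations. Three fair bits thus have a common ancestor as soon as their joint entropy is below two bits. The threshold in [14] is $3/2$ bits, and two bits is best possible.

As an example of discrimination, let seven observed bits be the points of the Fano plane. Hypothesis (a) has one hidden root for each line. Hypothesis (b) has one further root, whose three children all lie outside some line. In both networks every pair has a common ancestor and no four nodes do.

Network (a) is thin with $\nu=1$, so $I_2\le\frac12\log2$. Network (b) has $\nu=2$ and can reach $I_2=\log2$. An observed value above $\frac12\log2$ therefore rejects (a). The best upper bound on $I_2$ obtainable from linear entropy inequalities is $\frac76\log2$ for both networks.

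Table 1 gives further examples. In each of them Theorem 3.1 yields $I_c\le(1/c-1/d)\,k\log2$. By (3) with uniform weights, linear entropy inequalities cannot improve this.

| Sets with a hidden root | $c$ | Best linear entropy bound | Maximum of $I_c$ |
|---|---|---|---|
| Edges of a triangle | $1$ | $3/2$ | $1$ |
| Edges of two disjoint triangles | $1$ | $3$ | $2$ |
| Edges of a hexagon | $1$ | $3$ | $3$ |
| Lines of the Fano plane | $2$ | $7/6$ | $1/2$ |
| Lines of a projective plane of order $q$ | $q$ | $1+\frac1{q(q+1)}$ | $1/q$ |

**Tab. 1.** Bounds on $I_c$ for binary observations, in units of $\log2$.

The connection with matchings also shows how hard it is to find the exact rejection threshold.

**Corollary 5.2.** For networks of order two, the maximum of $I_1/\log2$ can be computed in polynomial time. Computing $\sup I_c/\log2$ is NP-hard for $c=1$ and order three, and for every fixed integer $c\ge2$ and order $c+1$. These statements also hold if all hidden nodes must be binary.

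*Proof.* The first statement follows from Theorem 4.7 and Edmonds' algorithm [3].

Let $c\ge2$. Computing the independence number of a graph of maximum degree three is NP-hard [8]. Given such a graph, create a hidden root for each vertex. For each edge, create an observed child of its two ends. Add private observed children until each root has $c+1$ children. The network is thin, and its matching number is the independence number of the graph. Theorem 4.7 gives $\max I_c=(\nu/c)\log2$.

For $c=1$, take an instance of the NP-complete problem of exactly covering $[k]$ by members of a family of triples, where $3$ divides $k$ [7]. Create one hidden root for each triple. By Theorem 4.7,

$$I_1=\frac59\sum_jH(Y_j)+\frac49J_{9/4}\le\Big(\frac{5k}9+\frac\nu3\Big)\log2.$$

If an exact cover exists, this bound equals $(2k/3)\log2$ and is attained by copying coins. Otherwise $\nu\le k/3-1$, and the bound is smaller by at least $\frac13\log2$. □

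## 6. CONCLUSION

In the range covered by Theorem 4.7, the largest mutual information of binary observations counts disjoint groups with a common ancestor. Linear entropy inequalities cannot distinguish these groups from fractional ones. For pairwise sources the bound on $I_1$ remains true for the Rényi divergence of order two, and quantum sources cannot exceed it.

Two questions remain open. We have not proved (1) for networks that are not thin when $d=3$ and $2\le c<9/4$, or when $d=4$ and $3\le c<49/16$. We also do not determine the maximum for $c<d-1$. There, as the example in Section 3 shows, copying fair coins need not be optimal.
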